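# A Polynomial Bound on the Switches of a Discontinuous Neural Network with Few Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discontinuous neural network of Arts, Cordts, Gorin, Spehr and Mathar solves non-negative least squares problems with $M$ measurements and $N$ unknowns, using integrators that switch off at zero. Their main result gives convergence after finitely many switches, assuming full column rank and a non-degenerate equilibrium. We remove both assumptions and show that, for quantized weights and fixed $M$, the number of switches is polynomial. With integer weights of modulus at most $B$, there are at most $(3MNB^2)^{10M^2}$ switches on the whole time axis, for every real input and every non-negative initial state. With arbitrary real weights, a bounded time interval contains $O(N^M)$ switches, up to a factor that is linear in its length and in a condition number. The degree must grow with $M$: we construct networks with weights of size $O(N^2)$ that switch $\Omega(N^{\lceil M/2\rceil})$ times within an arbitrarily short interval.

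## I. Introduction

Sparse non-negative signals can often be recovered from far fewer measurements than they have entries. For suitable matrices, non-negative least squares (NNLS) achieves this without a regularization parameter [2]. Arts et al. [1] introduced a neural network that solves the NNLS problem with one limited integrator per unknown, and proposed it as a model of the olfactory bulb.

The network is linear until an integrator turns on or off. The number of these switches therefore measures how complicated a trajectory is. Following an argument of Balavoine, Romberg and Rozell [3], Arts et al. conclude that this number is finite if the matrix has full column rank and the equilibrium lies on no switching boundary. They give no bound on it. The rank assumption also excludes the case $M\ll N$, which is the relevant one for sparse approximation.

Convergence without a rank assumption is classical [4], [5]. There are also general theorems on the finiteness of switching in bounded time [6], [7] and on the non-oscillation of gradient trajectories [8], [9]. To our knowledge, none of these yields a bound that is polynomial in $N$. Counting the cells of a hyperplane arrangement in $\mathbb R^M$ does not give one either. The integrators have memory, so the residual does not determine which of them are active, and an active set can be visited many times.

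This paper makes three contributions. First, we bound the number of switches in a bounded time interval by an induction whose depth is $M$ rather than $N$. Second, we show that all switching times can be covered by a bounded number of intervals of bounded total length. This gives a bound on the whole time axis that is independent of the input and the initial state, and is polynomial for quantized weights. Third, we prove that the degree of such a polynomial must grow at least linearly with $M$.

Section II collects the tools, and Section III defines the model and states the results. The upper bounds are proved in Section IV. Section V treats quantized weights, proves the lower bound and discusses related work. Section VI concludes.

## II. Background

We write $|\cdot|$ for the Euclidean norm and for the length of an interval, $\|\cdot\|$ for the spectral norm, and $P_U$ for the orthogonal projection onto $U$.

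### A. Limited Integrators

A bank of limited integrators with input $g(t)$ and state $x(t)\ge0$ obeys

$$
\dot x_i=\begin{cases} g_i, & x_i>0,\\ \max\{g_i,0\}, & x_i=0.\end{cases} \tag{1}
$$

Solutions are meant in the sense of Carathéodory: they are locally absolutely continuous and satisfy (1) almost everywhere. Thus $\dot x=g+y$ with $y\ge0$ and $y^Tx=0$. For two banks with inputs $g,g'$ it follows that

$$
\frac{d}{dt}|x-x'|^2\le 2(x-x')^T(g-g')\quad\text{a.e.} \tag{2}
$$

Let $f$ equal $\frac12|Ax-b|^2$ on the non-negative orthant and $+\infty$ elsewhere. For $g=A^T(b-Ax)$, the right-hand side of (1) is the element of least norm in $-\partial f(x)$. By [4, Thm. 3.1], this equation has a solution on $[0,\infty)$ for every $x(0)\ge0$. By (2), the solution is unique.

### B. Spherical Length

For an absolutely continuous curve $u$ without zeros on a compact interval $I$, put $\hat u=u/|u|$ and $\operatorname{len}(u)=\int_I|\dot{\hat u}|\,dt$. We need the generalized Rolle theorem of Khovanskii and Yakovenko [10], with an added error term.

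**Lemma 1.** *Let $u,v$ be absolutely continuous curves without zeros on $I$. If $|\dot u-v|\le\beta|u|$ a.e., then*

$$
\operatorname{len}(u)\le\operatorname{len}(v)+\pi+2\beta|I|.
$$

*Proof.* Write $\dot{\hat u}=p+q$, where $p=(v-(\hat u^Tv)\hat u)/|u|$ and $|q|\le\beta$. The angle $\varphi\in[0,\pi]$ between $u$ and $v$ is absolutely continuous. If $0<\varphi<\pi$, then $p$ points along the shortest arc from $\hat u$ to $\hat v$, so

$$
\dot\varphi\le-|p|+\beta+|\dot{\hat v}|.
$$

The same inequality holds almost everywhere on $\{\varphi\in\{0,\pi\}\}$, where $p=0$ and $\dot\varphi=0$. Integration gives $\int|p|\le\pi+\beta|I|+\operatorname{len}(v)$. Finally, $\operatorname{len}(u)\le\int|p|+\beta|I|$. ∎

## III. System Model

Let $A\in\mathbb R^{M\times N}$ have columns $a_1,\dots,a_N$, and let $b\in\mathbb R^M$ be a constant input. The network of [1] is (1) with

$$
g=A^Tr,\qquad r=b-Ax.
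$$

We assume $x(0)\ge0$. The additional rule in [1] for faulty negative states brings them to zero in finite time, after which our results apply. Neurons with $a_i=0$ never switch, so we assume that there are none.

Set $s_i(t)=0$ if $x_i(t)=0$ and $g_i(t)<0$, and set $s_i(t)=1$ otherwise. Then $S(t)=\{i:s_i(t)=1\}$ is the active set, called $\mathcal I^+(t)$ in [1]. Since $\dot x_i=s_ig_i$, the residual satisfies

$$
\dot r=-H(t)r,\qquad H(t)=H_{S(t)},\qquad H_S=\sum_{i\in S}a_ia_i^T. \tag{3}
$$

A *switch* is a pair $(i,t)$ with $t>0$ such that $s_i$ is not constant on any neighborhood of $t$. Simultaneous switches are thus counted separately.

A *nodal interval* of $g_i$ in an interval $I$ is a connected component of $\{t\in I:g_i(t)\ne0\}$. While $g_i<0$, the state $x_i$ cannot increase. This gives the following property.

**(P)** *We have $s_i=1$ at every zero of $g_i$, and $s_i$ is non-increasing on every nodal interval of $g_i$.*

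Call an index set $J$ *independent* if its columns are linearly independent. Let $C_J$ be the matrix with rows $\hat a_j^T$, $j\in J$, where $\hat a_j=a_j/|a_j|$. Let $\chi\ge1$ be the least constant such that

$$
|\hat a_i^Tv|\le\chi\,|C_Jv|\qquad(v\in\mathbb R^M) \tag{4}
$$

whenever $J$ is independent and $a_i\in\operatorname{span}\{a_j:j\in J\}$. This is a variant of the condition number used by Vavasis and Ye [12]. It does not change when columns are rescaled.

**Theorem 1.** *For every $A$ there is a finite number $\Sigma(A)$, given in (11), with the following property. For all $b$ and all $x(0)\ge0$, the network switches at most $\Sigma(A)$ times on $(0,\infty)$ and converges exponentially to an NNLS solution. If $A^TA$ has integer entries, then*

$$
\Sigma(A)\le\big(3\|A\|^2\big)^{10M^2}. \tag{5}
$$

*In particular, $\Sigma(A)\le(3MNB^2)^{10M^2}$ if $A$ has integer entries of modulus at most $B$.*

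**Theorem 2.** *For all real $A$, all $b$ and all $x(0)\ge0$, a closed time interval of length $T$ contains at most*

$$
2(4MN)^M\big(1+2M^2\chi\|A\|^2T\big) \tag{6}
$$

*switches.*

**Theorem 3.** *Let $M,n\ge1$, $L=\lceil M/2\rceil$ and $N=5nL$. There is a matrix $A\in\mathbb Z^{M\times N}$ with entries of modulus at most $8n^2$ and with the following property. For every $T>0$, some input and some initial state $x(0)\ge0$ produce at least $5n^L$ distinct switching times in $(0,T)$.*

In (5) and (6), $M$ may be replaced by the rank of $A$. Indeed, if the columns of $O$ form an orthonormal basis of the range of $A$, then $(O^TA,O^Tb)$ defines the same network.

## IV. Convergence Analysis

We first study a linear system whose perturbation is bounded by its output. From this we deduce Theorem 2. We then locate the switching times with a Rayleigh quotient and obtain the bound on the whole time axis.

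Dividing $A$ and $b$ by $\|A\|$ only rescales time, by the factor $\|A\|^2$. Throughout this section we therefore assume $\|A\|=1$. Then $0\preceq H_S\preceq \mathrm{Id}$, $|a_i|\le1$ and $\sum_i|a_i|^2\le M$.

### A. Perturbed Linear Subsystems

**Lemma 2.** *Let $F\in\mathbb R^{M\times M}$ be symmetric with $0\preceq F\preceq\mathrm{Id}$, and let $C$ have $M$ columns and satisfy $\|C\|\le\sqrt M$. Suppose that $\dot r=-Fr+e$ and $|e|\le\beta|Cr|$ a.e. on a compact interval $I$. Then, for every constant $\varepsilon>0$,*

$$
\operatorname{len}\big((\varepsilon,Cr)\big)\le\pi(M-1)+2M(3+M\beta)|I|.
$$

*Proof.* Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $F$. Put $\Pi_l=\prod_{j\le l}(\lambda_j-F)$ and $w_l=C\Pi_lr$. Then $\|\Pi_l\|\le1$, $w_0=Cr$, $w_M=0$, and

$$
\dot w_l=w_{l+1}-\lambda_{l+1}w_l+C\Pi_le. \tag{7}
$$

Consider the curves $u_l=(\varepsilon,w_0,\dots,w_l,0,\dots,0)$, with blocks numbered $0,\dots,M-1$. Let $z_l$ have $w_{l+1}$ in block $l$ and zeros elsewhere. The three terms in (7) contribute at most $|u_l|$, $|u_l|$ and $M\beta|u_l|$ to $|\dot u_l-z_l|$. Hence

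$$
|\dot u_l-z_l|\le(2+M\beta)|u_l|.
$$

Since $z_{M-1}=0$, this gives $\operatorname{len}(u_{M-1})\le(2+M\beta)|I|$.

For $l\le M-2$, let $v_l$ be $u_{l+1}$ with blocks $l$ and $l+1$ exchanged. Then $|v_l-z_l|=|u_l|$ and $\operatorname{len}(v_l)=\operatorname{len}(u_{l+1})$. Lemma 1 yields

$$
\operatorname{len}(u_l)\le\operatorname{len}(u_{l+1})+\pi+2(3+M\beta)|I|.
$$

Summing over $l$ proves the claim. ∎

### B. Switches in a Bounded Time Interval

We now prove Theorem 2, without assuming in advance that the number of switches is finite. The idea is that a switch affects the direction of $C_Jr$ only if the input of the switching neuron is large compared with $C_Jr$. Such switches can be counted after adding that neuron to $J$.

Fix a compact interval $I$ of length $T$. Suppose that $i\notin J$ and that $J\cup\{i\}$ is independent. Call a nodal interval of $g_i$ in $I$ *$J$-large* if it contains a time at which $|\hat a_i^Tr|>|C_Jr|$. For $J=\emptyset$, every nodal interval is large. Let $n_k$ be the largest number of $J$-large nodal intervals over all such pairs $(J,i)$ with $|J|=k$, and let $n_k=0$ if there is no such pair. In particular, $n_M=0$.

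We claim that, for $1\le k\le M$,

$$
n_{k-1}\le4MN\,n_k+D,\qquad D=2M+6M^3\chi T. \tag{8}
$$

By downward induction we may assume $n_k<\infty$. Let $J$ be independent with $|J|=k$.

*Step 1: freezing the small switches.* If $a_i$ lies in the span of the columns in $J$, put $\bar s_i=0$. Otherwise, choose a $\{0,1\}$-valued step function $\bar s_i$ that agrees with $s_i$ on all $J$-large nodal intervals of $g_i$. By (P), it needs at most one jump within each of these intervals and one between consecutive ones, hence at most $2n_k$ jumps.

By (4) in the first case, and by the definition of largeness in the second,

$$
|(\bar s_i-s_i)g_i|\le\chi\,|a_i|\,|C_Jr|\quad\text{on }I.
$$

The jumps divide $I$ into at most $1+2Nn_k$ intervals. On each of them, $F=\sum_i\bar s_ia_ia_i^T$ is constant and $\dot r=-Fr+e$, where

$$
|e|=\Big|\sum_i(\bar s_i-s_i)g_ia_i\Big|\le\Big(\sum_i|a_i|^2\Big)^{1/2}\chi|C_Jr|\le\sqrt M\chi|C_Jr|.
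$$

Applying Lemma 2 on each interval, we obtain for every $\varepsilon>0$

$$
\operatorname{len}\big((\varepsilon,C_Jr)\big)\le\pi(M-1)(1+2Nn_k)+8M^3\chi T. \tag{9}
$$

*Step 2: counting the large intervals.* Let $j\in J$ and $J'=J\setminus\{j\}$. Take $n$ distinct $J'$-large nodal intervals of $g_j$, and choose in each a time at which $|\hat a_j^Tr|>|C_{J'}r|$. For small $\varepsilon$, the vector $(\varepsilon,C_Jr)$ makes an angle of at least $\pi/4$ with the coordinate hyperplane belonging to $j$ at each of these times. Between two consecutive ones, it meets that hyperplane. Its spherical length is therefore at least $(n-1)\pi/2$. By (9),

$$
n\le1+2(M-1)(1+2Nn_k)+6M^3\chi T,
$$

which proves (8).

Iterating (8) gives $n_0\le D(4MN)^M/(3MN)$. By (P), each set $\{t\in I:s_i(t)=0\}$ is a union of at most $n_0$ intervals. The interior of $I$ therefore contains at most

$$
2Nn_0\le\big(\tfrac43+4M^2\chi T\big)(4MN)^M
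$$

switches. To include the endpoints, apply this to slightly larger intervals and pass to the limit. This proves Theorem 2. In particular, switching times do not accumulate at any finite time.

### C. Location of the Switching Times

A switch can occur arbitrarily late. We show, however, that during a long delay the neurons which can still switch see only a subsystem of lower dimension.

Let $\Lambda\subset[0,1]$ be the set of all eigenvalues of all matrices $H_S$. It contains $0$ and $1$. Let $\gamma$ be the least distance between distinct elements of $\Lambda$, so that $|\Lambda|\le2/\gamma$. Let $\nu$ be the number of distinct spectra among the $H_S$.

For index sets $J$ and $S$, define

$$
U(J,S)=\operatorname{span}\{H_S^la_i:i\in J,\ 0\le l<M\}.
$$

This is the smallest $H_S$-invariant subspace containing the columns in $J$. A subspace containing these columns is invariant under $H_S$ exactly when it is invariant under $H_{S\setminus J}$. Thus $U(J,S)$ depends on $S$ only through $S\setminus J$. Let $\kappa\ge1$ be the least constant such that, for all $J\neq\emptyset$, $S$ and $v$,

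$$
|P_{U(J,S)}v|\le\kappa\max_{i\in J,\ 0\le l<M}|a_i^TH_S^lv|. \tag{10}
$$

The constants $\gamma,\nu,\kappa$ are positive and finite, and depend only on $A$.

A *window* is a pair $(I,J)$, where $I\subset(0,\infty)$ is an open interval in which no neuron outside $J$ switches. The space $U(J,S(t))$ is then the same for all $t\in I$. Its dimension is called the *dimension* of the window.

**Lemma 3.** *A window $(I,J)$ that contains a switch has positive dimension. It has a family of windows $(I',J')$, called its children, whose intervals are disjoint subsets of $I$. They carry distinct labels $(\lambda,n)\in\Lambda\times\{0,\dots,N\}$, and:*

1. *Each child has smaller dimension than $(I,J)$.*
2. *If a child has label $(\lambda,n)$, then $\lambda$ is an eigenvalue of $H(t)$ for all $t\in I'$.*
3. *The part of $I$ outside the children consists of at most $5N/\gamma$ intervals, of total length at most $204M^2N\kappa^2\gamma^{-4}$.*

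*Proof.* Let $U=U(J,S(t))$ and $w=P_Ur$. Since $H(t)$ is symmetric and preserves $U$, we have $\dot w=-H(t)w$ on $I$. Also $g_i=a_i^Tw$ for $i\in J$. If $w$ vanished somewhere, it would vanish throughout $I$, and there would be no switch. Hence $U\ne\{0\}$, and we may define

$$
\theta=w/|w|,\qquad\rho=\theta^TH\theta\in[0,1].
$$

At switching times we define $\rho$ by its right limit.

*Step 1: monotonicity.* Between switches,

$$
\dot\theta=-(H-\rho)\theta,\qquad\dot\rho=-2|\dot\theta|^2.
$$

At a switching time, $\rho$ jumps by $\sum_{i\in J}(s_i(t+)-s_i(t-))(a_i^T\theta)^2$. By (P), $s_i$ can jump upwards only if $a_i^T\theta=0$. Thus $\rho$ is non-increasing on $I$.

Let $\lambda<\lambda'$ be consecutive elements of $\Lambda$ with $\rho\in[\lambda,\lambda']$. The matrix $(H-\lambda)(H-\lambda')$ is positive semidefinite. Evaluating its quadratic form at $\theta$ gives Temple's inequality,

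$$
|\dot\theta|^2\ge(\rho-\lambda)(\lambda'-\rho)\ge\tfrac\gamma2\operatorname{dist}(\rho,\Lambda).
$$

*Step 2: plateaus.* Put $\delta=\gamma/(5M\kappa)$ and $\eta=\gamma\delta^2/8$. For $\lambda\in\Lambda$, let $I_\lambda$ be the interior of $\{t\in I:|\rho(t)-\lambda|<\eta\}$. These are disjoint intervals. Almost everywhere outside them, $-\dot\rho\ge\gamma\eta$. Their complement in $I$ therefore has measure at most

$$
1/(\gamma\eta)=200M^2\kappa^2\gamma^{-4}.
$$

On $I_\lambda$, whenever $\dot\theta\ne0$ and $\rho\ne\lambda$, we have

$$
|\dot\theta|=\frac{-\dot\rho}{2|\dot\theta|}\le\frac{-\dot\rho}{\sqrt{2\gamma|\rho-\lambda|}}.
$$

There is at most one non-switching time with $\dot\theta\ne0$ and $\rho=\lambda$. Since $\rho$ is monotone,

$$
\int_{I_\lambda}|\dot\theta|\,dt\le\int_{-\eta}^{\eta}\frac{du}{\sqrt{2\gamma|u|}}=\delta.
$$

*Step 3: the children.* Fix $\lambda$, and let $J'$ consist of those $i\in J$ for which $g_i$ has a zero in $I_\lambda$. By Step 2, $|a_i^T\theta|\le\delta$ throughout $I_\lambda$ for $i\in J'$. By (P), each neuron in $J\setminus J'$ switches at most once in $I_\lambda$. These switches cut $I_\lambda$ into at most $N+1$ open intervals $I'$, and each pair $(I',J')$ is a window.

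Number these pieces $n=0,1,\dots$, and take as children those with $|I'|>1$. Over all $\lambda$ there are at most $|\Lambda|(N+1)\le4N/\gamma$ pieces, and each discarded piece has length at most one. Together with Step 2, this proves assertion 3.

*Step 4: loss of dimension.* Let $(I',J')$ be a child. Its subspace $U'=U(J',S(t))$ is contained in $U$. Since $|I'|>1$, there is a non-switching time in $I'$ at which $|(H-\rho)\theta|=|\dot\theta|\le\delta$. At that time $|(H^l-\rho^l)\theta|\le l\delta$, so

$$
|a_i^TH^l\theta|\le M\delta\qquad(i\in J',\ 0\le l<M).
$$

By (10), $|P_{U'}\theta|\le1/5$. As $\theta$ is a unit vector in $U$, we conclude that $U'\ne U$. This is assertion 1.

At the same time, the vector $\theta'=\theta-P_{U'}\theta$ satisfies $|\theta'|\ge4/5$ and

$$
|(H-\lambda)\theta'|\le|(H-\lambda)\theta|\le\delta+\eta\le2\gamma/5.
$$

The restriction of $H$ to $U'^\perp$ therefore has an eigenvalue within $\gamma/2$ of $\lambda$. This eigenvalue belongs to $\Lambda$, so it equals $\lambda$. The restriction is constant on $I'$, because only neurons with $a_i\in U'$ switch there. This proves assertion 2. ∎

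### D. Total Number of Switches

Start from the window $((0,\infty),\{1,\dots,N\})$, and apply Lemma 3 recursively to every window that contains a switch. Such windows have depth at most $M-1$ in the resulting tree.

A window of depth $k$ is determined by its sequence of labels $(\lambda_1,n_1),\dots,(\lambda_k,n_k)$. By assertion 2, the numbers $\lambda_1,\dots,\lambda_k$ are all eigenvalues of a single matrix $H_S$. There are thus at most $\nu M^k(N+1)^k$ windows of depth $k$. Summing over $k$, at most $2\nu(2MN)^{M-1}$ windows contain a switch.

Every switching time lies in some window but in none of that window's children. By assertion 3 and Theorem 2, a given window accounts in this way for at most

$$
2(4MN)^M\Big(\frac{5N}{\gamma}+408M^4N\chi\kappa^2\gamma^{-4}\Big)\le826M^4N(4MN)^M\chi\kappa^2\gamma^{-4}
$$

switches. The total number of switches is therefore at most

$$
\Sigma(A):=10^3M^3(3MN)^{2M}\,\nu\chi\kappa^2\gamma^{-4}. \tag{11}
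$$

For a general matrix, the constants are those of $A/\|A\|$. Neither $b$ nor $x(0)$ enters (11).

### E. Equilibrium Point

After the last switch, the active set $S$ is constant and $r(t)=e^{-(t-t_0)H_S}r(t_0)$. Each $a_i$ with $i\in S$ is orthogonal to $\ker H_S$, so $\dot x_i=a_i^Tr$ decays exponentially. For $i\notin S$ we have $x_i=0$ and $g_i<0$. Hence $x(t)$ converges exponentially, and the limits satisfy

$$
x^\star\ge0,\qquad g^\star\le0,\qquad x_i^\star g_i^\star=0.
$$

These are the KKT conditions of the NNLS problem. This proves Theorem 1 except for (5), which is derived in Section V-A.

### F. Generalization to Box Constraints

Suppose that the integrators have lower and upper limits, as in [1], and that $x(0)$ lies in the resulting box. Set $s_i=0$ when $x_i$ is at a limit and $g_i$ points strictly outwards, and set $s_i=1$ otherwise. Then (3) and (P) still hold, and the counting arguments used nothing else about the integrators. Theorems 1 and 2 therefore hold with the same constants, and the limit solves the bounded least squares problem.

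## V. Application: Non-Negative Sparse Approximation

### A. Model Description

In a fixed-point implementation, the weights are integer multiples of a common unit. Rescaling $A$ and $b$ together does not change the number of switches, so we may take the weights to be integers. The input and the initial state remain arbitrary real vectors. In particular, noiseless measurements of sparse signals are allowed, although their equilibria can lie on switching boundaries.

Assume more generally that $A^TA$ has integer entries, and put $h=\|A\|^2\ge1$. The Appendix shows that

$$
N\le Mh,\quad\chi\le Mh^{M/2},\quad\kappa\le Mh^{M^2},\quad\gamma\ge h^{-M^2},\quad\nu\le(2M)^Mh^{M^2}. \tag{12}
$$

Substitution in (11) gives

$$
\Sigma(A)\le10^3\,18^MM^{5M+6}h^{7M^2+5M/2}\le(3h)^{10M^2}.
$$

Here we used $10^3\,18^M\le3^{10M}$ and $M^{5M+6}\le2^{11M(M-1)}\le3^{10M(M-1)}$. If the entries of $A$ have modulus at most $B$, then $h\le MNB^2$. This completes the proof of Theorem 1. For fixed $M$, weights with $O(\log N)$ bits thus give polynomially many switches.

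Theorem 2 also gives a polynomial bound for the rectangular data model of [1]. Up to column scaling, the entries of $A$ are then independent and uniform on $[0,1]$. Assume $N\ge M$, fix $M-1$ columns, and take a unit vector orthogonal to them. One of its entries has modulus at least $M^{-1/2}$, so a further normalized column lies within distance $d$ of their span with probability at most $2Md$. A union bound over at most $N^M$ choices, together with (15) below, gives $\chi\le2M^2N^M/p$ with probability at least $1-p$.

### B. Worst-Case Evaluation

We now prove Theorem 3. We first build a feed-forward chain of limited integrators in which each layer turns one pulse into $n$ pulses. We then obtain this chain as a short-time limit of the network.

*One pulse.* Let $\phi(s)=(1-|s|)_+$ and $\psi(s)=(2-|s|)_+$. For $G>0$, let $X_G$ be the response of a limited integrator, initially at zero, to the input $G\phi+\psi-1$. Then

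$$
X_G(s)=\begin{cases}0,&s\le-1,\\ \int_{-1}^s(G\phi+\psi-1),&-1\le s\le2,\\ (G+\tfrac52-s)_+,&s\ge2.\end{cases}
$$

For $s\le2$ this is affine in $G$. Put $K=n+5$, and define vectors indexed by $k=-2,\dots,2$:

$$
\alpha=(0,1,-2,1,0),\qquad\alpha'=(1,0,-2,0,1).
$$

Both annihilate affine functions of $k$. For $1\le j\le n$ and all $s$, it follows that

$$
\begin{aligned}
\sum_k\alpha_kX_{j+k/K}(s)&=K^{-1}\phi\big(K(s-j-\tfrac52)\big),\\
\sum_k\alpha'_kX_{j+k/K}(s)&=K^{-1}\psi\big(K(s-j-\tfrac52)\big).
\end{aligned} \tag{13}
$$

*The chain.* Define time units, amplitudes and sets of pulse centers by $\tau_l=K^{-l}$, $\mu_0=1$, $Z_0=\{-2\}$ and

$$
\mu_{l+1}=\mu_l\tau_l,\qquad Z_{l+1}=\{c+(j+\tfrac52)\tau_l:c\in Z_l,\ 1\le j\le n\}.
$$

By induction, $Z_l$ has $n^l$ elements at mutual distances of at least $K\tau_l$. For $l\ge1$, all of them exceed $2\tau_l$.

Layer $l\in\{0,\dots,L-1\}$ consists of $5n$ limited integrators $\xi_{ljk}$ with inputs $(jK+k)p_l+Kq_l$. Here $p_0=0$, $q_0=-1$, and

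$$
p_{l+1}=\sum_{j,k}\alpha_k\xi_{ljk},\qquad q_{l+1}=-\mu_{l+1}+\sum_{j,k}\alpha'_k\xi_{ljk}.
$$

The initial values are $\xi_{0jk}(0)=jK+k+K/2$ in layer $0$, and zero in the other layers. We claim that, for $t\ge0$,

$$
\begin{gathered}
p_l=\mu_l\sum_{c\in Z_l}\phi\Big(\frac{t-c}{\tau_l}\Big),\qquad
q_l=-\mu_l+\mu_l\sum_{c\in Z_l}\psi\Big(\frac{t-c}{\tau_l}\Big),\\
\xi_{ljk}=K\mu_l\tau_l\sum_{c\in Z_l}X_{j+k/K}\Big(\frac{t-c}{\tau_l}\Big).
\end{gathered} \tag{14}
$$

This is immediate for $l=0$. In any later layer, the first two formulas imply the third: since $j+k/K+\frac52<K-2$, each response ends before the next pulse begins. By (13), the third formula implies the first two for the next layer.

In the last layer $l=L-1$, the integrators therefore reach zero at the times

$$
c+\big(j+k/K+\tfrac52\big)\tau_l,\qquad c\in Z_l.
$$

These are $5n^L$ distinct positive times. Near each of them, the input of the integrator concerned equals $-K\mu_l<0$.

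*The network.* Take orthonormal vectors $e_1,\dots,e_{L-1},e'_0,\dots,e'_{L-1}$ from the standard basis of $\mathbb R^M$. This is possible because $2L-1\le M$. Set $e_0=e_L=e'_L=0$, and let $A$ have the columns

$$
a_{ljk}=(jK+k)e_l+Ke'_l-\alpha_ke_{l+1}-\alpha'_ke'_{l+1}.
$$

Its entries are integers of modulus at most $nK+2\le8n^2$. For $\varepsilon>0$, choose

$$
b=-\sum_{l=0}^{L-1}\varepsilon^l\mu_le'_l,\qquad x_{ljk}(0)=\varepsilon^{l+1}\xi_{ljk}(0),
$$

and put $\xi^\varepsilon_{ljk}(t)=\varepsilon^{-l-1}x_{ljk}(\varepsilon t)$.

The matrix $Q=A^TA$ is block tridiagonal with respect to the layers. Hence $\xi^\varepsilon$ is a bank of limited integrators, and the input of layer $l$ is

$$
\varepsilon^{-l}(A^Tb)_l-Q_{l,l-1}\xi^\varepsilon_{l-1}-\varepsilon Q_{l,l}\xi^\varepsilon_l-\varepsilon^2Q_{l,l+1}\xi^\varepsilon_{l+1}.
$$

The first term has entries $-K\mu_l+O(\varepsilon)$. Moreover,

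$$
-a_{ljk}^Ta_{l-1,j',k'}=(jK+k)\alpha_{k'}+K\alpha'_{k'}.
$$

As $\varepsilon\to0$, the coefficients thus tend to those of the chain. By (2) and Gronwall's inequality, $\xi^\varepsilon\to\xi$ uniformly on compact intervals.

Choose small disjoint neighborhoods of the $5n^L$ times found above, and let $\varepsilon$ be small. At the left end of each neighborhood, the relevant component of $\xi^\varepsilon$ is positive. On the right half, it tends uniformly to zero while its input is at most $-K\mu_{L-1}/2$, so it cannot stay active there. Each neighborhood therefore contains a switch. In the original time scale, all these switches occur before a time of order $\varepsilon$. This proves Theorem 3.

The matrix $A$ does not depend on $T$. Consequently, for fixed $M$, the factor $N^M$ in (6) cannot be replaced by $o(N^{\lceil M/2\rceil})$, however large the coefficient of $T$ is made.

### C. Relation to Existing Work

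The margin argument of [1], [3] produces a time after which no switch occurs. That time depends on the distance of the equilibrium from the switching boundaries. Lemma 3 instead bounds the total length of the periods in which switching takes place, which needs no margin.

Sussmann [6] and Shen [7] obtain uniform bounds on bounded time intervals for classes of piecewise analytic and piecewise affine systems. What Theorem 2 adds is the polynomial dependence on $N$. Ding [8] and Do, Jentzen and Kuckuck [9] prove non-oscillation for gradient trajectories of analytic and of definable $C^1$ potentials, respectively. Their potentials are far more general than a quadratic, and their main theorems assert finiteness without giving a count.

Passing from a curve to its successive derivatives with a Rolle inequality is the method of [10]. Bounding spherical length through a monotone quotient is the quadratic case of the idea behind the proof of Thom's gradient conjecture [11]. The steps we add are the recursion (8) over independent sets of columns, the descent of Lemma 3 in the presence of integrator memory, and the count of windows by spectra.

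Exponential lower bounds are known for regularization paths [13], [14]. The multiplication of oscillations from layer to layer in Section V-B is borrowed from the theory of deep rectifier networks [15].

## VI. Conclusion

The network of [1] converges after a number of switches that is bounded independently of the input and the non-negative initial state, with no assumption on the rank or the equilibrium. For a fixed number of measurements, the bound is polynomial in the number of neurons and in the size of the integer weights. On short time intervals, the optimal exponent of $N$ lies between $\lceil M/2\rceil$ and $M$.

Two questions are left open. On the whole time axis, our upper exponent is of order $M^2$ and our lower exponent is of order $M$. For arbitrary real weights, (11) need not be polynomial in $N$, and we do not know whether a polynomial bound holds independently of the conditioning of $A$.

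## Appendix: Derivation of the Arithmetic Estimates

We prove (12). Here $a_i$ and $H_S$ refer to the unnormalized matrix, for which $A^TA$ is integral. Each column has $|a_i|^2\ge1$, so $N\le\operatorname{tr}A^TA\le Mh$.

Let $v_1,\dots,v_k$ be a basis of a subspace $U\subset\mathbb R^M$, and let $d_j$ be the distance from $v_j$ to the span of the others. The dual basis vectors have norms $1/d_j$. Hence

$$
|P_Uv|\le\frac{M}{\min_jd_j}\max_j|v_j^Tv|. \tag{15}
$$

If all $|v_j|\le1$, then each $d_j$ is at least the $k$-dimensional volume spanned by the basis.

Integer combinations of the columns have integer inner products. Any linearly independent family of them therefore spans a volume of at least one. Since $|a_j|\le h^{1/2}$, independent normalized columns span a volume of at least $h^{-M/2}$. By (15), $\chi\le Mh^{M/2}$.

The vectors $H_S^la_i$ are also integer combinations of the columns. Normalizing $A$ divides them by $h^{l+1/2}\le h^M$ and makes their norms at most one. A basis of $U(J,S)$ chosen among the normalized vectors thus spans a volume of at least $h^{-M^2}$. By (15), $\kappa\le Mh^{M^2}$.

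The nonzero eigenvalues of $H_S$ are those of a principal submatrix of $A^TA$. Hence $H_S$ has a monic integer characteristic polynomial, with roots in $[0,h]$. For two spectra $(\lambda_j)$ and $(\lambda'_k)$, the polynomial $\prod_{j,k}(z-\lambda_j+\lambda'_k)$ is monic of degree $M^2$ and has integer coefficients. The product of its nonzero roots is a nonzero integer, and every root has modulus at most $h$. Each nonzero root therefore has modulus at least $h^{1-M^2}$. After normalization, $\gamma\ge h^{-M^2}$.

Finally, the spectrum of $H_S$ is determined by the integers $\operatorname{tr}H_S^j\in[0,Mh^j]$ for $1\le j\le M$. Thus

$$
\nu\le\prod_{j=1}^M(1+Mh^j)\le(2M)^Mh^{M^2}.
$$

## References

[1] M. Arts, M. Cordts, M. Gorin, M. Spehr, and R. Mathar, "A discontinuous neural network for non-negative sparse approximation," arXiv:1603.06353, 2016.

[2] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization," *Electron. J. Stat.*, vol. 7, 2013.

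[3] A. Balavoine, J. Romberg, and C. J. Rozell, "Convergence and rate analysis of neural networks for sparse approximation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, pp. 1377–1389, 2012.

[4] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *J. Funct. Anal.*, vol. 18, pp. 15–26, 1975.

[6] H. J. Sussmann, "Bounds on the number of switchings for trajectories of piecewise analytic vector fields," *J. Differential Equations*, vol. 43, pp. 399–418, 1982.

[7] J. Shen, "Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems," *SIAM J. Optim.*, vol. 24, pp. 2023–2056, 2014.

[8] Y. Ding, "Non-oscillation of real analytic gradient trajectories," arXiv:2612.21513, 2026.

[9] T. Do, A. Jentzen, and B. Kuckuck, "Non-oscillation of gradient trajectories for definable potentials," arXiv:2612.33902, 2026.

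[10] A. Khovanskii and S. Yakovenko, "Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$," *J. Dynam. Control Systems*, vol. 2, pp. 103–123, 1996.

[11] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, vol. 152, pp. 763–792, 2000.

[12] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Program.*, vol. 74, pp. 79–120, 1996.

[13] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," arXiv:0903.4817, 2009.

[14] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[15] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio, "On the number of linear regions of deep neural networks," in *Proc. NIPS*, 2014.
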